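# The Effective Number of Actions for General Similarity Models and Multi-Point Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner who evaluates several actions per round, and pays for all of them, can profit from similarities between the actions. Eldowa et al. (2026) showed this for similarities encoded by a tree. We determine how much can be gained for every number $m\ge2$ of evaluations and every similarity model described by linear or quadratic tolerances. After a polynomial burn-in, and up to logarithmic factors, the minimax regret is $\sqrt{K_mT}$. Here $K_m$ is an explicit packing number, which measures the largest set of actions whose losses can be made to look independent when seen $m$ at a time. Thus the simplest hard instance, one good action hidden by Gaussian noise inside a subset, is always essentially the hardest. The upper bound is attained by a best-of-both-worlds algorithm that solves one semidefinite program per round and does not need to know $K_m$. For pairwise similarities, evaluations beyond the second give only a parallel speed-up. For losses that are smooth on a graph, two evaluations match full information. For a catalogue with two nearly additive traits, no fixed number of evaluations is enough, and finding the minimax rate is equivalent to the Erdős girth problem.

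## 1 Introduction

Suppose that a platform recommends products described by two traits, say brand and type. On a given day, the loss of a product is roughly a brand effect plus a type effect. Both effects may change arbitrarily from day to day. The platform can show products to $m$ users each day, and it is charged for every product shown. How does the best achievable regret depend on $m$?

Eldowa et al. (2026) ask when similarity constraints improve the regret, and what feedback is needed to exploit them. They treat constraints that come from a tree over the $K$ actions. With one evaluation per round, the regret stays of order $\sqrt{KT}$. With two, $K$ can be replaced by an effective number of actions that depends on the tree. They give no lower bound for two or more evaluations.

A tree compares actions two at a time, so it cannot describe our example. No two products there need have close losses. Yet the alternating sum of the losses at the four corners of any rectangle is small. Bounds on curvature, on the energy of the loss on a graph, or on the error of a factor model are likewise not pairwise statements.

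We answer the question for all such models at once. The answer is a single quantity, which can often be computed in a few lines.

### 1.1 Contributions

**(1) A lower bound for every model.** We define the effective number of actions $K_m$ and prove a regret lower bound of $\widetilde\Omega(\sqrt{K_mT})$ (Theorem 1). The hard losses are i.i.d.

**(2) A matching best-of-both-worlds algorithm.** One algorithm has regret $\widetilde O(\sqrt{K_mT})$ against adversarial losses and $\widetilde O(K_m/\Delta_{\min})$ against stochastic ones (Theorem 3). Both bounds carry an additive term linear in $K$, which cannot be removed in general. The main step is to show that whenever low-variance loss estimation is impossible, some subset of the actions supports the lower-bound instance.

**(3) A bound without an additive term.** A worst-case variant of $K_m$ bounds the regret at every horizon (Theorem 5). Up to logarithmic factors, it recovers the adversarial tree and Lipschitz rates of Eldowa et al. (2026).

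**(4) Applications.** We compute $K_m$ for metric constraints, for smoothness on a graph, and for the catalogue above. In the catalogue, $K_m$ is of the order of the largest number of edges in a bipartite graph with no cycle of length at most $m$.

The logarithmic factors are not optimized. The bounds match only after a burn-in that is polynomial in $K$, $m$ and the relative slack of the model, and we do not characterize shorter horizons. The model is assumed known.

### 1.2 Related Work

**Exploiting structure in multi-armed bandits.** Martin et al. (2022) exploit a tree under semi-bandit feedback. Eldowa et al. (2026) do so with two paid evaluations, and Eldowa and Gaillard (2026) extend this to contextual problems. Gerchinovitz and Lattimore (2016) show that one evaluation cannot exploit even a small loss range, and Thune and Seldin (2018) show that a second, free one can. Valko et al. (2014) study stochastic bandits with smooth rewards on a graph. Saad et al. (2023) use simultaneous queries to exploit correlations in best-arm identification. Multi-point feedback for convex losses goes back to Agarwal et al. (2010).

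**General characterizations.** Foster et al. (2022) bound adversarial regret from above and below through the decision-estimation coefficient of a convexified model class. That theory covers our protocol. However, its coefficient is an optimization over laws of entire loss vectors, and it does not identify the hard instances. Our parameter involves only a subset of the actions and a covariance matrix.

**Techniques.** Choosing the sampling rule and the estimator by convex optimization follows Lattimore and Szepesvári (2020). We use the restricted invertibility theorem of Bourgain and Tzafriri (1987), in the form of Spielman and Srivastava (2012). Using it to turn a dual certificate into a well-conditioned submatrix is an idea from work on hereditary discrepancy (Nikolov et al., 2013). Our models are the ellitopes of Juditsky and Nemirovski (2018), who showed that linear estimators are near-optimal on them by means of Gaussian priors. The hybrid regularizer is from Bubeck et al. (2018), and the learning rate is adapted from Ito et al. (2022).

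## 2 Preliminaries

Throughout, $\mathcal A=\{1,\dots,K\}$ with $K\ge2$, and $m\ge 2$. We write $\Lambda=\ln(eKT)$, and $c,C$ denote positive universal constants.

**Similarity models.** A *similarity model with $N$ constraints* is a set of loss vectors
$$
\mathcal Y=\{\Phi x+b\mathbf 1:\ b\in\mathbb R,\ x\in\mathbb R^D,\ x^\top Q_ix\le1\text{ for all }i\le N\}\subseteq\mathbb R^K ,
$$
where $Q_i\succeq0$ and $\sum_iQ_i\succ0$. The baseline $b$ is unrestricted. We assume that $\mathcal Y$ spans $\mathbb R^K$, so that it has a *slack* $\varepsilon>0$ with $[-\varepsilon,\varepsilon]^K\subseteq\mathcal Y$.

Rank-one matrices $Q_i$ express linear tolerances, such as $|y(a)-y(a')|\le\sigma$ or a bound on a higher-order difference. Higher ranks express energy and kernel-norm bounds. The matrix $\Phi$ allows latent effects and sums of models.

The second-moment matrices that meet the constraints on average form the compact convex set
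$$
\mathcal S=\{\Phi X\Phi^\top:\ X\succeq0,\ \operatorname{tr}(Q_iX)\le1\text{ for all }i\le N\}.
$$
A *contrast* is a vector in $\mathbb R^K$ whose entries sum to zero. Let $U_F$ be the space of contrasts supported on $F\subseteq\mathcal A$. We write
$$
\|u\|_\Sigma^2=u^\top\Sigma u,\qquad \rho(u)=\max_{\Sigma\in\mathcal S}\|u\|_\Sigma,\qquad r=\max_{a,a'}\rho(e_a-e_{a'}).
$$
For each $y\in\mathcal Y$, taking $X=xx^\top$ gives a $\Sigma\in\mathcal S$ with $|\langle u,y\rangle|=\|u\|_\Sigma$ for every contrast $u$. In particular, $r$ bounds all loss differences, and $2\varepsilon\le r$.

**Online bandit game.** We use the protocol of Eldowa et al. (2026). In round $t$ the environment picks $y_t\in\mathcal Y$, possibly at random and depending on earlier rounds. At the same time the learner picks $A_{t,1},\dots,A_{t,m}\in\mathcal A$, with repetitions allowed, and then sees their losses. The regret is
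$$
\mathrm{Reg}^m_T=\max_{a\in\mathcal A}\ \mathbb E\sum_{t=1}^T\Big(\frac1m\sum_{i=1}^my_t(A_{t,i})-y_t(a)\Big),
$$
and $\mathfrak R_m(T)$ is its minimax value. The following condition holds, for example, for i.i.d. losses with a unique best action and smallest gap $\Delta_{\min}$.

**Condition 1.** For some $a^*\in\mathcal A$ and $\Delta_{\min}>0$,
$$\mathrm{Reg}^m_T\ge\Delta_{\min}\,\mathbb E\sum_{t}\frac1m\sum_i\mathbb 1\{A_{t,i}\ne a^*\}.$$

**The effective number of actions.** For $\Sigma\succeq0$ and $F\subseteq\mathcal A$, let $\lambda_1,\dots,\lambda_{|F|-1}$ be the eigenvalues of the form $\|\cdot\|_\Sigma^2$ on $U_F$. Define
$$
\mathcal I_\Sigma(F)=\sum_i\frac1{\lambda_i}=\sum_{a\in F}\ \sup_{u\in U_F}\frac{u(a)^2}{\|u\|_\Sigma^2},\tag{1}
$$
with $1/0=\infty$ and $0/0=0$. The second expression follows by expanding in an eigenbasis. Each of its terms is the best signal-to-noise ratio with which a contrast on $F$ detects a change in the loss of $a$. By Cauchy–Schwarz,
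$$
\mathcal I_\Sigma(F)\ge\sum_i\|u_i\|_\Sigma^{-2}\quad\text{for any orthonormal }u_1,u_2,\ldots\in U_F.\tag{2}
$$

**Definition.** The *effective number of actions for $m$ evaluations* is
$$
K_m=\max_{\Sigma\in\mathcal S}\ \max_{S\subseteq\mathcal A,\ |S|\ge2}\ \frac{|S|}{\max_{F\subseteq S,\ |F|\le m}\mathcal I_\Sigma(F)} .\tag{3}
$$

For instance, if any $m$ actions of $S$ have noise at least as rich as independent noise of variance $\sigma^2$, the ratio in (3) is at least $\sigma^2|S|/m$. Applying (2) to a pair shows that the ratio is always at most $|S|r^2/2$. Taking for $S$ a pair that attains $r$ then gives
$$r^2\le K_m\le Kr^2/2.$$

## 3 Lower Bound: One Good Action in a Subset

**Theorem 1.** *If $T\ge m^4r^4K_m/\varepsilon^6$, then every algorithm suffers*
$$
\mathrm{Reg}^m_T\ge c\sqrt{\frac{K_mT}{\ln(eNKT)}}
$$
*against some i.i.d. sequence of losses in $\mathcal Y$.*

**Proof sketch.** Let $(\Sigma,S)$ attain (3). The environment draws Gaussian noise with covariance proportional to $\Sigma$ and adds a large random baseline. It uses the slack to penalize all actions outside $S$ and to favor one action of $S$ by $\Delta$. A round played inside $S$ gives average information $\widetilde O(\Delta^2/K_m)$ about the favored action, and leaving $S$ often is too costly. So $\Delta$ can be taken of order $\sqrt{K_m/T}$, up to a logarithm. The proof is in Appendix A.

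**Why subsets appear.** Every evaluation is charged. An action that would be useful for cancelling noise can therefore be taken out of play by making it slightly bad. The next section shows that the environment has no substantially better strategy.

## 4 Multi-Point Bandit Feedback

Let $\mathcal P$ be the set of distributions on $\mathcal A$ whose entries are all at least $1/(KT)$. Fix $p\in\mathcal P$, and write $P=\operatorname{diag}(p)$ and $\tau=192\Lambda$.

A *design for $p$* consists of a distribution $\nu$ over tuples $\mathbf a=(a_1,\dots,a_m)$, and of matrices $g_{\mathbf a}\in\mathbb R^{K\times K}$ with rows in $U_{\{a_1,\dots,a_m\}}$. After playing $\mathbf a$, the learner can compute the estimate $g_{\mathbf a}y$. We require:

- **(D1)** $\frac1m\sum_i\nu(a_i=a)=p(a)$ for every $a$;
- **(D2)** $\sum_{\mathbf a}\nu(\mathbf a)g_{\mathbf a}=I-\mathbf 1\xi^\top$ for some $\xi\in\mathbb R^K$;
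- **(D3)** $\|Pg_{\mathbf a}\|_{\mathrm F}\le\tau$ for every $\mathbf a$.

By (D1), the expected cost of the tuple is that of $p$. By (D2), the estimate is unbiased up to a baseline. The *value* of the design is its worst-case weighted second moment,
$$
\max_{\Sigma\in\mathcal S}\ \sum_{\mathbf a}\nu(\mathbf a)\operatorname{tr}(Pg_{\mathbf a}\Sigma g_{\mathbf a}^\top).
$$
The *standard design* has $\nu=p^{\otimes m}$ and $g_{\mathbf a}=e_{a_1}(e_{a_1}-e_{a_2})^\top/p(a_1)$. It satisfies (D1)–(D3) with $\xi=p$, and its value is at most $Kr^2$. Our main technical result replaces this by $K_m$, up to logarithms.

**Proposition 2.** *Every $p\in\mathcal P$ has a design of value at most $3072\,\Lambda^4K_m$.*

The proof is in Appendix B. The dual of the design problem asks for a matrix $\Theta$ with large trace whose rows no tuple can detect. These rows are arbitrary signals, whereas (3) involves only signals at single actions. Restricted invertibility closes this gap. It finds a set $S$ on which $\Theta$ is well conditioned, so that on $S$, detecting single-action signals implies detecting $\Theta$.

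An optimal design can be found by semidefinite programming. Put $G_{\mathbf a}=\nu(\mathbf a)g_{\mathbf a}$. By duality, the value equals the least $\sum_i\mu_i$ over $\mu\ge0$ such that
$$
\sum_i\mu_iQ_i\succeq\sum_{\mathbf a}\Phi^\top G_{\mathbf a}^\top PG_{\mathbf a}\Phi/\nu(\mathbf a).
$$
Schur complements turn this into a program of size polynomial in $K^m$, $N$ and $D$.

We use these designs within follow-the-regularized-leader (FTRL). Let $\mathsf H$ denote the Shannon entropy.

> **Algorithm 1: FTRL with optimal $m$-point designs**
>
> **Initialization:** $\beta=2\tau r\sqrt m$, $\;v_0=Kr^2$, $\;Z_0=v_0\Lambda$.
>
> **For** $t=1,\dots,T$:
> 1. Set $\gamma_t=\sum_{s=0}^{t-1}v_s/\sqrt{Z_s}$ and $\psi_t(p)=-\gamma_t\mathsf H(p)-\beta\sum_a\ln p(a)$.
> 2. Set $p_t=\arg\min_{p\in\mathcal P}\langle\sum_{s<t}z_s,p\rangle+\psi_t(p)$ and $Z_t=Z_{t-1}+v_{t-1}\mathsf H(p_t)$.
> 3. Compute a design $(\nu,g)$ of least value for $p_t$, and let $v_t$ be that value.
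> 4. Play $\mathbf a\sim\nu$ and set $z_t=g_{\mathbf a}y_t$.

**Theorem 3.** *Algorithm 1 satisfies*
$$
\mathrm{Reg}_T^m\le C\Lambda^2r\sqrt m\,K+
\begin{cases}C\Lambda^{7/2}\sqrt{K_mT}&\text{always},\\[2pt]
C\Lambda^7K_m/\Delta_{\min}&\text{under Condition 1.}\end{cases}
$$

Since $K_m\ge r^2$, the additive term is dominated by the adversarial bound once $T\ge mK^2$. Together with Theorem 1, this gives the characterization.

**Corollary 4.** *For every similarity model, every $m\ge2$, and every $T\ge\max\{mK^2,\ m^4r^4K_m/\varepsilon^6\}$,*
$$
\frac{c}{\sqrt{\ln(eNKT)}}\,\sqrt{K_mT}\ \le\ \mathfrak R_m(T)\ \le\ C\ln^{7/2}(eKT)\,\sqrt{K_mT}.
$$

In this range, adversarial losses are thus no harder than i.i.d. ones, up to logarithmic factors.

When $K$ is large compared with $T$, the additive term matters. It disappears if the noise is allowed to depend on the contrast. Define
$$
K_m^+=\max_{|S|\ge2}\ |S|\cdot\min\{\rho(u)^2:\ u\in U_S,\ \|u\|_2=1,\ |\operatorname{supp}u|\le m\}.
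$$
By (2), $K_m\le K_m^+$.

**Theorem 5.** *For every $T\ge1$, $\ \mathfrak R_m(T)\le C\Lambda^3\sqrt{K_m^+T}$.*

## 5 Applications

The three propositions below are proved in Appendix C.

### 5.1 Trees and metrics

Let $d$ be a metric on $\mathcal A$, and let $\mathcal Y$ be the set of $1$-Lipschitz losses. Then $r$ is the diameter. Put
$$\Psi=\max_{|S|\ge2}\ |S|\min_{a\ne a'\in S}d(a,a')^2 .$$

**Proposition 6.** *For this model, $K_m^+\le\Psi/2$ and*
$$\max\{r^2,\Psi/(4m)\}\le K_m\le\max\{4r^2,3\Psi/m\}.$$

For pairwise constraints, evaluations beyond the second therefore improve the regret by a factor of order $\sqrt m$, until the rate $r\sqrt T$ is reached.

Consider a tree with $|V_j|$ nodes and tolerance $\sigma_j$ at level $j$. Then $\Psi=\max_j\sigma_j^2|V_j|$, where $j$ ranges over the levels with at least two nodes. So for trees of logarithmic depth whose root branches, the adversarial bound of Eldowa et al. (2026) is optimal up to logarithms in the range of Corollary 4. For trees, their bounds have smaller logarithmic factors than ours and a finer dependence on the gaps.

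For Lipschitz losses on $[0,1]^q$, apply Theorem 5 to a grid of spacing $T^{-1/\max\{q,2\}}$. This recovers their rate $\max\{\sqrt T,T^{1-1/q}\}$, up to logarithms.

### 5.2 Smoothness on a graph

Let $L$ be the Laplacian of a connected weighted graph on $\mathcal A$, and let $\mathcal Y=\{y:y^\top Ly\le1\}$. Let $\mathsf R$ be the largest effective resistance between two vertices.

**Proposition 7.** *For every $m\ge2$, $\ \mathsf R\le K_m\le4\mathsf R$. On the unweighted star with $K\ge3$ vertices, $\mathsf R=2$ and*
$$\mathfrak R_m(T)\ge\tfrac12\min\{T,\lfloor(K-1)/(2m)\rfloor\}.$$

Even with full information the regret is at least $c\sqrt{\mathsf RT}$, as one sees by putting random signs on a loss with range $\sqrt{\mathsf R}$. So on every graph, two evaluations match full information up to logarithms once $T\ge2K^2$. The star shows that, for fixed $m$, Theorem 3 needs an additive term linear in $K$.

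### 5.3 A catalogue with two traits

Let $\mathcal A=[n]\times[n]$ with $n\ge2$, and let $\mathcal Y$ consist of the losses
$$
y(i,j)=b+f(i)+f'(j)+e(i,j),\qquad |f|,|f'|\le1,\quad |e|\le\varepsilon\le1 .
$$
Let $\mathrm{ex}_m(n)$ be the largest number of edges in a subgraph of $K_{n,n}$ with no cycle of length at most $m$.

**Proposition 8.** *For this model,*
$$\mathrm{ex}_m(n)/m^2\le K_m\le K_m^+\le\max\{18\,\mathrm{ex}_m(n),\ m\varepsilon^2n^2\}.$$

Fix $m$, and take $\varepsilon=n^{-1/2}$ and $T=n^6$, with $n$ large. The minimax regret is then $\widetilde\Theta(\sqrt{\mathrm{ex}_m(n)\,T})$. It is classical that $\mathrm{ex}_{2k}(n)=O(n^{1+1/k})$, and that this order is attained for $k=1,2,3,5$ (see Füredi and Simonovits, 2013). Up to logarithms, we obtain:

| Evaluations $m$ | 2, 3 | 4, 5 | 6, 7 | 10, 11 |
|---|---|---|---|---|
| Minimax regret | $n\sqrt T$ | $n^{3/4}\sqrt T$ | $n^{2/3}\sqrt T$ | $n^{3/5}\sqrt T$ |

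Two or three evaluations gain nothing over the unstructured rate. A random construction gives $\mathrm{ex}_m(n)=\Omega(n^{1+1/m})$, so every fixed number of evaluations is polynomially worse than some larger fixed number.

The Erdős girth conjecture asserts that the order $n^{1+1/k}$ is attained for every $k$. Up to logarithmic factors, the conjecture for $k$ is equivalent to the statement that the minimax regret with $2k$ evaluations is $\sqrt{n^{1+1/k}\,T}$. Algorithm 1 attains the minimax rate whichever way the conjecture is decided.

## Appendix A. Proofs of Section 3

We prove Theorem 1. Let $(\Sigma,S)$ attain (3), with $\Sigma=\Phi X\Phi^\top$ and $n=|S|$. Put
$$
\ell=4\ln\big(200(N+K)T^2\big),\qquad \kappa=\frac1{4\sqrt\ell},\qquad \Delta=\frac\kappa8\sqrt{\frac{K_m}T}.
$$
The assumption on $T$, together with $K_m\ge r^2\ge4\varepsilon^2$, gives
$$
\Delta\le\frac{\varepsilon^3}{8m^2r^2}\le\frac\varepsilon4,\qquad T\ge\frac{mr^2}{\varepsilon^2}.\tag{4}
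$$

**Environments.** Let $\mu_0=\frac\varepsilon4\mathbb 1_{\mathcal A\setminus S}$, and let $\mu_a=\mu_0-\Delta e_a$ for $a\in S$. For $a\in S\cup\{0\}$, let $\mathbb P_a$ be the law of the actions and observations when
$$
y_t=\mu_a+\kappa\Phi x_t+\kappa\varepsilon\zeta_t+b_t\mathbf 1 .
$$
Here $x_t\sim\mathcal N(0,X)$, $\zeta_t\sim\mathcal N(0,I)$ and $b_t\sim\mathcal N(0,M^2)$ are all independent. The algorithm is extended arbitrarily to observations that $\mathcal Y$ cannot produce.

Each of the $N+K$ variables $x_t^\top Q_ix_t$ and $\zeta_t(a)^2$ is a weighted sum of squared standard Gaussians, with total weight at most one. By Jensen's inequality, such a variable $Y$ satisfies $\mathbb Ee^{Y/4}\le\sqrt2$. In a given round, all of them are therefore at most $\ell$ with probability at least $1-1/(100T^2)$. On this event each of the first three terms of $y_t$ lies in $\frac14\mathcal Y$, so $y_t\in\mathcal Y$.

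Define $\widetilde{\mathbb P}_a$ by replacing $(x_t,\zeta_t)$ with zero whenever the event fails. These losses are i.i.d. and lie in $\mathcal Y$. By symmetry their mean is $\mu_a$. The total variation distance between $\mathbb P_a$ and $\widetilde{\mathbb P}_a$ is at most $1/(100T)$.

**Information in one round.** Let $F$ be the set of distinct actions played. Under the Gaussian laws, the observation has covariance
$$\Gamma_F=\kappa^2(\Sigma+\varepsilon^2I)_{F\times F}+M^2\mathbf 1\mathbf 1^\top.$$
The Kullback–Leibler divergences between environments $0$ and $a$, summed over $a\in S$, are at most $\frac12\Delta^2\operatorname{tr}\Gamma_F^{-1}$.

For every $F$ we have $\operatorname{tr}\Gamma_F^{-1}\le m/(\kappa\varepsilon)^2$. Also, $(\Gamma_F^{-1})_{aa}=\sup_uu(a)^2/(u^\top\Gamma_Fu)$, and as $M\to\infty$ this decreases to the supremum over contrasts. By (1) and (3), we can fix $M$ so large that
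$$\operatorname{tr}\Gamma_F^{-1}\le\frac{2n}{\kappa^2K_m}\quad\text{for all }F\subseteq S\text{ with }|F|\le m.$$

**Conclusion.** Suppose that the regret is at most $\Delta T/8$ under every $\widetilde{\mathbb P}_a$. Let $O$ be the number of rounds in which an action outside $S$ is played. Each such round costs at least $\varepsilon/(4m)$ under $\widetilde{\mathbb P}_0$. Hence
$$\mathbb E_0O\le\frac{m\Delta T}{2\varepsilon}+\frac1{100}.$$
The chain rule, the bound $K_m/n\le r^2/2$, and (4) give
$$
\frac1n\sum_{a\in S}\mathrm{KL}(\mathbb P_0\|\mathbb P_a)
\le\frac1{64}\Big(1+\frac{mK_m}{2n\varepsilon^2T}\,\mathbb E_0O\Big)
\le\frac1{64}\Big(1+\frac{m^2r^2\Delta}{8\varepsilon^3}+\frac{mr^2}{400\,\varepsilon^2T}\Big)\le\frac1{32}.
$$
Let $W_a$ be the fraction of the $mT$ plays that equal $a$. Since $\sum_aW_a\le1$ and $n\ge2$, Pinsker's and Jensen's inequalities give
$$\frac1n\sum_{a\in S}\widetilde{\mathbb E}_aW_a\le\frac12+\frac18+\frac1{100}.$$
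The regret under $\widetilde{\mathbb P}_a$ is at least $\Delta T(1-\widetilde{\mathbb E}_aW_a)$. For some $a$ this exceeds $\Delta T/3$, a contradiction. So the regret exceeds $\Delta T/8=\frac{\kappa}{64}\sqrt{K_mT}$ in one of the environments. ∎

## Appendix B. Proofs of Section 4

### B.1 From a large trace to a well-conditioned subset

We use the following case of the theorem of Spielman and Srivastava (2012).

> If $\phi_1,\dots,\phi_n\in\mathbb R^j$ satisfy $\sum_i\phi_i\phi_i^\top=I$, then there is a set $S'$ of $\lfloor j/4\rfloor$ indices such that $\|\sum_{i\in S'}u_i\phi_i\|_2^2\ge\frac j{4n}\|u\|_2^2$ for all $u\in\mathbb R^{S'}$.

When $j<4$, the longest vector alone satisfies this inequality, because $\sum_i\|\phi_i\|_2^2=j$. So we may always take $|S'|=\max\{1,\lfloor j/4\rfloor\}\ge j/7$.

**Lemma 9.** *Let $\Theta\in\mathbb R^{K\times K}$, $o\in\mathcal A$ and $B\subseteq\mathcal A\setminus\{o\}$. Suppose that $\theta_B=\sum_{a\in B}(\Theta_{aa}-\Theta_{ao})$ is positive. Then there are a set $S\subseteq B\cup\{o\}$ with $|S|\ge2$, and an integer $1\le k\le\min\{|S|,|B|\}$, such that*
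$$
\|(\Theta u)|_B\|_2\ge s\|u\|_2\quad\text{for all }u\in U_S,\qquad\text{where } s=\frac{\theta_B}{8\Lambda\sqrt{k|B|}}.
$$

*Proof.* Let $n=|B|$, and define $M_{aa'}=\Theta_{aa'}-\Theta_{ao}$ for $a,a'\in B$. Every contrast $u$ supported on $B\cup\{o\}$ satisfies $(\Theta u)|_B=M(u|_B)$.

Let $s_1\ge\dots\ge s_n$ be the singular values of $M$, and let $j$ maximize $js_j$. Then
$$\theta_B=\operatorname{tr}M\le\sum_is_i\le js_j\sum_{i\le n}\frac1i\le\Lambda js_j.$$
Let $V\in\mathbb R^{n\times j}$ hold the top $j$ right singular vectors, so that $\|Mu\|_2\ge s_j\|V^\top u\|_2$. Apply the quoted theorem to the rows of $V$. It gives a set $S'\subseteq B$ of size $k\ge j/7$ such that, for $u$ supported on $S'$,
$$
\|Mu\|_2\ge\frac{s_j}2\sqrt{\frac jn}\,\|u\|_2\ge\frac{\theta_B}{2\sqrt7\,\Lambda\sqrt{kn}}\|u\|_2 .
$$
If $k\ge2$, take $S=S'$. If $k=1$, take $S=S'\cup\{o\}$, and note that $\|u|_B\|_2=\|u\|_2/\sqrt2$ for $u\in U_S$. The claim follows because $2\sqrt{14}<8$. ∎

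### B.2 Proof of Proposition 2

**Step 1: duality.** Use the variables $\nu$ and $G_{\mathbf a}=\nu(\mathbf a)g_{\mathbf a}$. The row constraints and (D3) define a closed convex cone. On this cone,
$$f_\Sigma(\nu,G)=\sum_{\mathbf a}\operatorname{tr}(PG_{\mathbf a}\Sigma G_{\mathbf a}^\top)/\nu(\mathbf a)$$
is convex and continuous, where a term with $\nu(\mathbf a)=0$ is read as zero. It is also linear in $\Sigma$. Conditions (D1) and (D2) cut out a compact convex subset of the cone. By the minimax theorem, it suffices to fix $\Sigma\in\mathcal S$ and bound the minimum $v$ of $f_\Sigma$ over this subset.

The constraints (D1) and (D2) are affine in $(\nu,G,\xi)$, and the standard design lies in the relative interior of the cone. So Lagrange multipliers $h\in\mathbb R^K$ and $\Theta\in\mathbb R^{K\times K}$ exist (Rockafellar, 1970, Theorem 28.2). Write $H=\langle p,h\rangle$ and $\bar h(\mathbf a)=\frac1m\sum_ih(a_i)$. Then $v$ is the infimum, over the cone and over $\xi$, of
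$$
2\operatorname{tr}\Theta-H-2\,\mathbf 1^\top\Theta\xi+\sum_{\mathbf a}\nu(\mathbf a)\Big[\operatorname{tr}(Pg_{\mathbf a}\Sigma g_{\mathbf a}^\top)-2\langle\Theta,g_{\mathbf a}\rangle+\bar h(\mathbf a)\Big].
$$
This infimum is finite, while $\xi$ and the numbers $\nu(\mathbf a)\ge0$ are unbounded. Therefore $\mathbf 1^\top\Theta=0$, and
$$
2\langle\Theta,g\rangle-\operatorname{tr}(Pg\Sigma g^\top)\le\bar h(\mathbf a)\tag{5}
$$
for every $\mathbf a$ and every $g$ with rows in $U_{\{a_1,\dots,a_m\}}$ and $\|Pg\|_{\mathrm F}\le\tau$. It follows that $v=2\operatorname{tr}\Theta-H$. Taking $g=0$ and a constant tuple in (5) shows that $h\ge0$.

**Step 2: blocks.** Let $o$ minimize $h$, so that $h(o)\le H$. Round each $p(a)$ up to a power of two. Round each $h(a)$ up to the least number of the form $2^iH$ with $i\ge0$. Since $p(a)\ge1/(KT)$ and $h(a)\le KTH$, each rounding takes at most $2\Lambda$ values.

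Partition $\mathcal A\setminus\{o\}$ into at most $4\Lambda^2$ blocks $B$ according to the two rounded values, which we call $p_B$ and $h_B$. Then $h\le h_B$ on $B\cup\{o\}$, and
$$
\sum_B|B|\,p_Bh_B\le\sum_a2p(a)\big(H+2h(a)\big)=6H.\tag{6}
$$
Column $o$ of $\Theta$ sums to zero, so $\operatorname{tr}\Theta=\sum_B\theta_B$.

**Step 3: testing one block.** Suppose that $\theta_B>0$, and take $S,k,s$ from Lemma 9. By (3), some $F\subseteq S$ with $|F|\le m$ has $\mathcal I_\Sigma(F)\ge k/K_m$. Let $\mathbf a$ list the elements of $F$, with repetitions if needed. Then $\bar h(\mathbf a)\le h_B$.

Let $(u_i)$ be an orthonormal eigenbasis of $\|\cdot\|_\Sigma^2$ on $U_F$, with eigenvalues $\lambda_i$. Put $\alpha_i=\lambda_i^{-1}/\mathcal I_\Sigma(F)$. If some $\lambda_i$ vanishes, put all the weight on one such index instead. In both cases,
$$\sum_i\alpha_i=1,\qquad\sum_i\alpha_i^2\lambda_i\le K_m/k.$$
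Let $\omega_i$ be the unit vector supported on $B$ in the direction of $(\Theta u_i)|_B$. For $x\ge0$, the matrix $g=x\sum_i\alpha_i\omega_iu_i^\top$ has rows in $U_F$ and satisfies
$$
\langle\Theta,g\rangle\ge xs,\qquad \operatorname{tr}(Pg\Sigma g^\top)\le x^2p_BK_m/k,\qquad\|Pg\|_{\mathrm F}\le xp_B .
$$
Take $x=\min\{\tau/p_B,\ sk/(p_BK_m)\}$. Then (5) applies and gives $xs\le h_B$. Hence
$$s\le\sqrt{p_Bh_BK_m/k}+p_Bh_B/\tau.$$
By the definition of $s$ and the bound $k\le|B|$,
$$
\theta_B\le8\Lambda\Big(\sqrt{K_m|B|\,p_Bh_B}+\frac{|B|\,p_Bh_B}\tau\Big).
$$
This also holds trivially when $\theta_B\le0$.

**Step 4: summing.** By Cauchy–Schwarz, (6), and $\tau=192\Lambda$,
$$
v=2\sum_B\theta_B-H\le16\Lambda^2\sqrt{24K_mH}-\frac H2\le3072\,\Lambda^4K_m.\qquad∎
$$

### B.3 Proof of Theorem 3

Define $\gamma_{T+1}$, $p_{T+1}$ and $Z_{T+1}$ by the formulas of the algorithm. Fix an action $a$, and let $q=(1-1/T)e_a+\mathbf 1/(KT)\in\mathcal P$. By (D1) and (D2), the regret against $a$ is at most $r+\mathbb E\sum_t\langle z_t,p_t-q\rangle$.

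Put $\gamma_0=0$. The standard FTRL decomposition, with $\psi_{T+1}(q)\le\beta K\Lambda$ and $-\psi_1(p_1)\le\gamma_1\mathsf H(p_1)$, gives
$$
\sum_{t=1}^T\langle z_t,p_t-q\rangle\le\beta K\Lambda+\sum_{t=0}^T(\gamma_{t+1}-\gamma_t)\mathsf H(p_{t+1})+\sum_{t=1}^T\Big[\langle z_t,p_t-p_{t+1}\rangle-D_{\psi_t}(p_{t+1},p_t)\Big],\tag{7}
$$
where $D$ denotes the Bregman divergence.

**Penalty.** The standard design shows that $v_t\le v_0$. Hence $Z_{t+1}-Z_t\le Z_0$, and so $Z_{t+1}\le2Z_t$. The first sum on the right of (7) equals
$$\sum_{t=0}^T\frac{Z_{t+1}-Z_t}{\sqrt{Z_t}}\le2\sqrt{2Z_{T+1}}.$$

**Stability.** The rows of $g_{\mathbf a}$ are contrasts on at most $m$ actions, whose losses differ by at most $r$. By (D3), every action $a'$ satisfies $|p_t(a')z_t(a')|\le\tau r\sqrt m=\beta/2$.

Consider one coordinate, with $\varphi(x)=\gamma x\ln x-\beta\ln x$ and $|pz|\le\beta/2$. The maximizer $x$ of $z(p-x)-D_\varphi(x,p)$ satisfies $\varphi'(x)-\varphi'(p)=-z$. If $x>p$, this gives $\beta(1/p-1/x)\le\beta/(2p)$, so $x\le2p$. On $(0,2p]$ we have $\varphi''\ge\gamma/(2p)$. The maximum is therefore at most $pz^2/\gamma$.

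So the $t$-th bracket in (7) is at most $\sum_{a'}p_t(a')z_t(a')^2/\gamma_t$. Its conditional expectation is at most $v_t/\gamma_t$, by the definition of the value of a design. Using $v_t\le v_0$ again,
$$
\sum_{t=1}^T\frac{v_t}{\gamma_t}\le\sqrt{Z_{T+1}}\sum_{t=1}^T\frac{v_t}{v_0+\dots+v_{t-1}}\le2\ln(T+1)\sqrt{Z_{T+1}} .
$$

**Conclusion.** Proposition 2 gives
$$Z_{T+1}\le3Z_0+3072\,\Lambda^4K_m\sum_{t\le T}\mathsf H(p_t).$$
For any action $a^*$ and any $p\in\mathcal P$,
$$
\mathsf H(p)\le\big(1-p(a^*)\big)\Big(1+\ln\frac{K-1}{1-p(a^*)}\Big)\le\Lambda\big(1-p(a^*)\big).
$$
Let $J=\mathbb E\sum_t(1-p_t(a^*))$. Collecting these bounds and using Jensen's inequality,
$$
\mathrm{Reg}_T^m\le C\Lambda^2r\sqrt m\,K+C\Lambda^{7/2}\sqrt{K_mJ}.
$$
The first claim follows from $J\le T$. Under Condition 1, (D1) gives $J\le\mathrm{Reg}_T^m/\Delta_{\min}$. The last term is then at most $\frac12\mathrm{Reg}_T^m+C^2\Lambda^7K_m/(2\Delta_{\min})$, and rearranging gives the second claim. ∎

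### B.4 Proof of Theorem 5

**A different design.** Write $g(a)$ for row $a$ of $g$, and let $\tau'=24\Lambda\sqrt{K_m^+}$. Keep (D1) and (D2), and replace (D3) by
$$
\bar\rho(a):=\sum_{\mathbf a}\nu(\mathbf a)\rho(g_{\mathbf a}(a))\le\tau'\quad\text{for every }a.
$$
Let $v$ be the infimum of $\sum_{\mathbf a}\nu(\mathbf a)\sum_ap(a)\rho(g_{\mathbf a}(a))^2$ over such designs with $\nu>0$. We claim that $v\le3072\,\Lambda^5K_m^+$.

This is a convex program in $(\nu,G,\xi)$. The standard design is strictly feasible, since it has $\bar\rho(a)\le r<\tau'$. As in Step 1 of B.2, there are multipliers $\Theta$, $h\ge0$ and $w\ge0$ with $\mathbf 1^\top\Theta=0$ and
$$v=2\operatorname{tr}\Theta-H-\tau'W,\qquad\text{where } W=\sum_aw(a).$$
For every $\mathbf a$ and every $g$ with rows in $U_{\{a_1,\dots,a_m\}}$, they satisfy
$$
2\langle\Theta,g\rangle-\sum_ap(a)\rho(g(a))^2-\sum_aw(a)\rho(g(a))\le\bar h(\mathbf a).\tag{8}
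$$

Refine the blocks of Step 2 by also rounding $w(a)$ up to the least number $w_B$ of the form $2^iW/K$ with $i\ge0$. There are now at most $8\Lambda^3$ blocks. Inequality (6) still holds, and $\sum_B|B|w_B\le3W$.

For a block with $\theta_B>0$, take $S,k,s$ from Lemma 9. By the definition of $K_m^+$, some unit vector $u\in U_S$ with at most $m$ nonzero entries has $\rho(u)^2\le K_m^+/k$. Let $\omega$ be the unit vector supported on $B$ in the direction of $(\Theta u)|_B$. Apply (8) to $g=x\,\omega u^\top$ and a tuple listing the support of $u$. Since $\|\omega\|_1\le\sqrt{|B|}$,
$$
\Big(2s-w_B\sqrt{|B|K_m^+/k}\Big)x-\frac{p_BK_m^+}kx^2\le h_B\quad\text{for all }x\ge0 .
$$
Optimizing over $x$ gives $2s\le w_B\sqrt{|B|K_m^+/k}+2\sqrt{p_Bh_BK_m^+/k}$. Hence
$$
\theta_B\le8\Lambda\sqrt{K_m^+|B|\,p_Bh_B}+4\Lambda\sqrt{K_m^+}\,|B|w_B .
$$
Summing over the blocks, $2\operatorname{tr}\Theta\le16\Lambda^{5/2}\sqrt{48K_m^+H}+\tau'W$. So $v\le16\Lambda^{5/2}\sqrt{48K_m^+H}-H\le3072\,\Lambda^5K_m^+$, as claimed.

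**The algorithm.** Run FTRL on $\mathcal P$ with regularizer $-\mathsf H/\eta$. In each round, use a design as above with objective at most $V=4000\,\Lambda^5K_m^+$, and set
$$
z_t(a)=\langle g_{\mathbf a}(a),y_t\rangle+\rho(g_{\mathbf a}(a))-\bar\rho(a).
$$
This estimate is unbiased up to a baseline. The sum of its first two terms lies in $[0,2\rho(g_{\mathbf a}(a))]$. So $z_t(a)\ge-\tau'$, and the conditional expectation of $\sum_ap_t(a)z_t(a)^2$ is at most $5V$.

If $\eta\tau'\le1$, the stability term of a coordinate is at most $\frac p\eta(e^{-\eta z}-1+\eta z)\le\eta pz^2$. The regret is then at most $r+\Lambda/\eta+5\eta VT$. Choosing $\eta=\min\{1/\tau',\sqrt{\Lambda/(VT)}\}$ proves the theorem. ∎

## Appendix C. Proofs of Section 5

**Proof of Proposition 6.** Every $\Sigma\in\mathcal S$ satisfies $\|e_a-e_{a'}\|_\Sigma\le d(a,a')$. Using a closest pair of $S$ gives $K_m^+\le\Psi/2$.

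For the lower bound, let $S$ attain $\Psi$ with separation $\sigma$. Put $\phi_s=(\sigma/2-d(s,\cdot))_+$ for $s\in S$. These functions have disjoint supports, and by the triangle inequality every signed sum of them is $1$-Lipschitz. Independent random signs give a $\Sigma\in\mathcal S$ with $\|u\|_\Sigma^2=\sigma^2\|u\|_2^2/4$ on $U_S$. So $\mathcal I_\Sigma(F)\le4m/\sigma^2$ for $F\subseteq S$ with $|F|\le m$, and $K_m\ge\Psi/(4m)$.

For the upper bound, fix $S$ and $\Sigma$, and let
$$j=\min\big\{\lfloor m/2\rfloor,\ \max\{1,\lfloor|S|/4\rfloor\}\big\}.$$
Remove a closest pair from $S$, $j$ times in succession. At least $|S|/2$ points are present before each removal. So each pair has squared distance at most $\delta^2=\min\{r^2,2\Psi/|S|\}$. By (2), the union $F$ of these pairs has $\mathcal I_\Sigma(F)\ge2j/\delta^2$. The ratio in (3) is thus at most $|S|\delta^2/(2j)$. Either $j\ge m/3$ or $j\ge|S|/7$, which gives the bound. ∎

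**Proof of Proposition 7.** Here $\mathcal S$ consists of the $\Sigma\succeq0$ on $\mathbf 1^\perp$ with $\operatorname{tr}(L\Sigma)\le1$. So $\rho(u)^2=u^\top L^+u$ and $r^2=\mathsf R$. This gives $K_m\ge\mathsf R$.

Write $\Sigma$ as the Gram matrix of vectors $x_a$. With edge weights $w_{aa'}$, we have
$$\sum_{\text{edges}}w_{aa'}\|x_a-x_{a'}\|_2^2\le1.$$
Let $\sigma$ be the least distance between two of the vectors indexed by $S$. By (2), the ratio in (3) is at most $|S|\sigma^2/2$.

Put $\phi_s(a)=(\sigma/2-\|x_a-x_s\|_2)_+$ for $s\in S$. Each $\phi_s$ takes the values $\sigma/2$ and $0$, so $\phi_s^\top L\phi_s\ge\sigma^2/(4\mathsf R)$. The supports are disjoint, so an edge meets at most two of them. Also $|\phi_s(a)-\phi_s(a')|\le\|x_a-x_{a'}\|_2$. Hence $\sum_s\phi_s^\top L\phi_s\le2$. It follows that $|S|\sigma^2\le8\mathsf R$, and $K_m\le4\mathsf R$.

On the star, let $t_0=\min\{T,\lfloor(K-1)/(2m)\rfloor\}$ and draw a leaf $a^*$ uniformly. Set $y_t=-e_{a^*}$ for $t\le t_0$, and $y_t=0$ afterwards. All observations are zero until $a^*$ is played. So $a^*$ is played in the first $t_0$ rounds with probability at most $mt_0/(K-1)\le1/2$. For some choice of $a^*$, the regret is therefore at least $t_0/2$. ∎

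**Proof of Proposition 8.** View the actions as the edges of $K_{n,n}$. For a vertex $v$, let $(\partial u)_v$ be the sum of $u$ over the edges at $v$.

For the lower bound, give $f$ and $f'$ independent entries of unit variance, and set $e=0$. Then $\|u\|_\Sigma=\|\partial u\|_2$. Let $S$ be a subgraph attaining $\mathrm{ex}_m(n)$. Any $F\subseteq S$ with $|F|\le m$ is a forest.

Delete an edge $a$ from its tree in $F$, and let $V$ be the vertex set of one of the two pieces, so that $|V|\le m$. For $u\in U_F$, add up $(\partial u)_v$ over $v\in V$, with opposite signs on the two sides of the bipartition. Every edge inside $V$ cancels, and the result is $\pm u(a)$. Hence $u(a)^2\le m\|u\|_\Sigma^2$. By (1), $\mathcal I_\Sigma(F)\le m^2$, so $K_m\ge\mathrm{ex}_m(n)/m^2$.

For the upper bound, note that $r\le6$. A set $S$ with $|S|\le\mathrm{ex}_m(n)$ contributes at most $|S|r^2/2\le18\,\mathrm{ex}_m(n)$ to $K_m^+$. A larger set contains a cycle of some even length $l\le m$. Let $u$ alternate between $\pm1/\sqrt l$ along this cycle. Then $u$ is a unit contrast with $\partial u=0$, so $\rho(u)\le\varepsilon\|u\|_1\le\varepsilon\sqrt m$. Such a set contributes at most $m\varepsilon^2n^2$. ∎
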